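# Free-Configuration Sampling with the Fewest Wasted Collision Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many collision checks must be wasted to sample an unknown free space uniformly, when the checker answers only yes or no and every returned sample must be checked. We consider free spaces from a countable list of semialgebraic, or more generally o-minimal, families. We give a sampler whose output is exactly i.i.d. uniform after finitely many samples, the number depending on the free space. If the first listed family containing the free space has $k$ real parameters, then $n$ samples almost surely take at most $n+(k+o(1))\ln n/\ln\ln n$ checks. On almost every member of a nonredundant $k$-parameter family, no eventually exact sampler for that family improves the constant $k$ in the peak overhead. We also find the trade-off between overhead and rejections. In particular, with $n+o(n)$ checks the optimal number of rejections is $\Theta(\ln\ln n)$. Only collision checks are counted, not other computation.

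## I. Introduction

Rejection sampling from a free space of relative volume $p$ spends about $n(1-p)/p$ failed collision checks on $n$ samples. Bialkowski, Otte and Frazzoli [1], [2] proposed to avoid this cost by learning from earlier checks, and argued that their sampling density converges to the uniform one. Their convergence analysis gives no rate. It also does not provide the i.i.d. uniform samples that standard analyses of planners assume [3]. We ask how little waste is compatible with such samples.

Let $S=[0,1]^d$, and let $F\subset S$ be a Borel free space of volume $p=|F|>0$. A *sampler* is a measurable rule that uses a random seed and past answers to check points and to return samples $Y_1,Y_2,\dots$. Each sample must have its own earlier check, which found it free.

Let $Q(n)$ be the number of checks made before $Y_n$ is returned. Let $R(n)$ count the *rejections*, that is, those checks that found a collision. The *overhead* is
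$$W(n)=\max_{m\le n}\,(Q(m)-m)\ \ge R(n).$$
A sampler is *eventually exact* on $F$ if its output can be coupled with an i.i.d. uniform sequence on $F$ so that the two almost surely agree from some index on.

Our main result, Theorem 14, is that the optimal overhead of eventually exact sampling from a $k$-parameter family is
$$W(n)\sim k\,\frac{\ln n}{\ln\ln n}.$$
The leading term depends on neither $p$ nor $d$. Table I shows how the rejections fall when more overhead is allowed.

The families must be definable in the sense of Section II. The upper bounds hold for every member of positive volume. The lower bounds hold for almost every member when the parameters are nonredundant. A single sampler, knowing only $d$, attains overhead $O(\ln n/\ln\ln n)$ on every semialgebraic free space, with a constant depending on the free space.

**Table I.** The optimal number of rejections

| overhead allowed | rejections, to leading order |
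|---|---|
| $(\ln n)^b$, $b\ge1$ | $k\ln n/(b\ln\ln n)$ |
| $\exp((\ln n)^\gamma)$, $0<\gamma<1$ | $k(\ln n)^{1-\gamma}/(1-\gamma)$ |
| $n^\beta$, $0<\beta\le 1$ | between $\frac k\beta\ln\ln n$ and $(1+\beta)\frac k\beta\ln\ln n$ |

Proposition 13 shows that neither the initial period nor some restriction on the geometry can be dropped.

Safety certificates [4] make the proportion of explicit checks vanish, but they require distances to obstacles. Adaptive rejection sampling of Hölder densities of order $s\le1$ needs $n^{1-s/d}$ rejections in the worst case, up to logarithms [5]. Our method is closer to active learning. Friedman [6] bounded disagreement regions for smooth parametric families, and Balcan, Hanneke and Vaughan [7] obtained target-dependent rates by splitting a class into countably many easy pieces. Those works count all the queries needed to approximate a classifier. To bring the overhead of exact sampling below $\ln n$, we make almost all informative queries serve later as samples.

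We borrow identification by enumeration from Gold [8]. Scanning from the cheap side of a threshold, and the resulting $\ln\ln n$ behavior, appear in Kleinberg and Leighton's work on pricing [9]. Lemma 1 and Proposition 2 are forms of known facts about Verdier stratifications and tube volumes [10], [11]; we include proofs.

## II. Algorithm

All norms are sup norms, and $\mathrm{Cube}(c,\varepsilon)$ is the closed ball with center $c$ and radius $\varepsilon$.

Fix an o-minimal expansion of the real field [12], and call its sets *definable*. The reader may take this to mean semialgebraic. One may also allow sines and cosines of bounded angles [13], which covers polyhedral linkages among polyhedral obstacles.

A *$k$-parameter family* is a collection $(F_\theta)_{\theta\in\Theta}$ of subsets of $S$ such that $\Theta\subset\mathbb R^k$ and $T=\{(\theta,x):x\in F_\theta\}$ are definable. It is *nonredundant* if $\Theta$ is open, all $|F_\theta|>0$, and $|F_\theta\triangle F_{\theta'}|>0$ whenever $\theta\ne\theta'$.

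The algorithm works with families in which each parameter can be measured separately. Put $U=[-2,2]^k$ and $U_0=[-1,1]^k$. For a family $(G_t)_{t\in U}$ and a cube $B=\mathrm{Cube}(c,\varepsilon)\subset U$, let
$$B^+=\bigcup_{t\in B}G_t,\qquad B^-=\bigcap_{t\in B}G_t .$$
For $1\le i\le k$, $|u-c_i|\le\varepsilon$ and $L\ge2$, the *test set* $D(B,i,u,L)$ consists of those $x\in S$ such that, for every $t\in B$,
$$x\in G_t\ \Rightarrow\ t_i\ge u-\frac{\varepsilon}{2L},\qquad\quad x\notin G_t\ \Rightarrow\ t_i\le u+\frac{\varepsilon}{2L}.$$
The family is a *chart* of dimension $k$ if its members have positive volume and there is a constant $C$ such that, for all these $B,i,u,L$,
$$|B^+\setminus B^-|\le C\varepsilon, \tag{C1}$$
$$|D(B,i,u,L)|\ge \frac{\varepsilon}{CL^d}. \tag{C2}$$
A single definable set of positive volume is a chart of dimension zero. A chart *fits* $F$ if $|F\triangle G_t|=0$ for some $t\in U_0$. Corollary 5 turns any countable list of families into a countable list of charts, which we call the *atlas*.

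A *budget* is a concave function $\psi:[0,\infty)\to[1,\infty)$ with $\psi(v)\ge\ln v$ for all large $v$. It allows overhead $e^{\psi(\ln n)}$. A budget is nondecreasing, and $\psi(v)/v$ is nonincreasing. Put
$$\beta=\lim_{v\to\infty}\frac{\psi(v)}v,\qquad I(v)=\int_0^v\frac{ds}{\psi(s)} .$$
Note that $I(v)\to\infty$. Starting from $\varepsilon_0=1$ and $v_0=m_0=0$, define
$$L_r=4+\left\lfloor e^{\psi(v_{r-1})-\sqrt{\psi(v_{r-1})}}\right\rfloor,\quad \varepsilon_r=\frac{\varepsilon_{r-1}}{L_r},\quad v_r=\ln\frac1{\varepsilon_r},\quad m_r=\left\lfloor\frac1{r^2\varepsilon_r}\right\rfloor .$$
The sequences $L_r$ and $m_r$ are nondecreasing, and $v_r\ge r$.

Each chart has its own independent stream $X_1,X_2,\dots$ of i.i.d. uniform *candidates* in $S$. The procedure `Check` is true for a free candidate. It stores its answers, so no candidate is checked twice.

```
Algorithm 1: Track(G)
 1  c ← 0;  B_0 ← U_0
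 2  for phase r = 1, 2, ... do
 3      for i = 1, ..., k do
 4          u_j ← c_i − ε_{r−1} + j·ε_r  for j = 0, ..., 2L_r
 5          j ← 1
 6          while j < 2L_r and Check(first candidate in D(B_{r−1}, i, u_j, L_r))
                do j ← j + 1
 7          c'_i ← u_j − ε_r/2
 8      c ← c';  B_r ← Cube(c, ε_r)
 9      for m = m_{r−1} + 1, ..., m_r do
10          if X_m ∈ B_r^+ and Check(X_m) then output X_m
```

Phase $r$ moves the center by at most $\varepsilon_{r-1}$, so every $B_r$ lies in $U$. Only countably many test sets can occur, and each has positive volume. Hence line 6 almost surely finds its candidate.

Line 6 looks ahead in the stream. A free candidate found there will be output when its turn comes, so its check counts toward $Q(n)-n$ only temporarily. Each scan gains a factor $L_r$ in precision at the permanent cost of at most one rejection.

The chart is selected by occasional *audits*. Enumerate all dyadic subcubes of $S$, and fix a nondecreasing integer sequence $a(m)\to\infty$ with $a(m)=o(I(\ln m))$.

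```
Algorithm 2: Sample
 1  for step m = 1, 2, ... do
 2      while fewer than a(m) audits have been made do
            check an independent uniform point of the next dyadic cube
 3      G ← first chart with some G_t, t ∈ U_0, agreeing with all audits
            (the first chart of the atlas if there is none)
 4      continue Track(G) until it has executed line 10 once more
```

## III. Analysis

We first construct the atlas, then bound the cost of Algorithm 2, and then prove the lower bounds. We use the following standard facts [12, Chapters 3, 4, 6, 7].

- A set described by a first-order formula in definable sets is definable.
- A definable set is a finite disjoint union of $C^2$ cells. An $e$-dimensional cell is a submanifold that a coordinate projection maps diffeomorphically onto an open subset of $\mathbb R^e$. Thus, for definable sets, being null, having empty interior and having less than full dimension are equivalent.
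- A nonempty definable $A$ has $\dim(\overline A\setminus A)<\dim A$. In particular, boundaries of definable sets are null.
- A definable map on $V\times(0,1)$, with $V$ open, is $C^1$ on $V'\times(0,u_0)$ for some open ball $V'\subset V$ and some $u_0>0$.
- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. The members of a definable family of subsets of $\mathbb R$ have a bounded number of components (*uniform finiteness*).
- A point can be chosen definably from each nonempty member of a definable family, and from each class of a definable equivalence relation (*definable choice*).

Until Corollary 5, fix a nonredundant family with $k\ge1$. Let $\Sigma$ be the boundary of $T$ in $\Theta\times\mathbb R^d$. Its fibers $\Sigma_\theta\subset S$ are compact and nonempty. A property holds for *generic* $\theta$ if it holds on a definable open subset of $\Theta$ with null complement. By Fubini's theorem, $\Sigma_\theta$ is null for generic $\theta$.

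**Lemma 1.** *A generic $\theta$ has a neighborhood on which $\theta\mapsto\Sigma_\theta$ is Lipschitz in Hausdorff distance.*

*Proof.* The set of such $\theta$ is open and definable, so it suffices to prove that it is dense. Suppose it misses an open ball $V$.

For $0<u<1$, let $V_u$ consist of those $\theta\in V$ for which $\operatorname{dist}(x,\Sigma_\theta)\le\|\theta'-\theta\|/u$ whenever $\|\theta'-\theta\|<u$ and $x\in\Sigma_{\theta'}$. Each $V_u$ has empty interior and is therefore null. These sets increase as $u\downarrow0$, so their union is null. It is also definable, so we can shrink $V$ to avoid it.

Definable choice now gives maps $g,x$ on $V\times(0,1)$ with
$$\|g\|<u,\qquad x\in\Sigma_{\theta+g},\qquad \operatorname{dist}(x,\Sigma_\theta)>\|g\|/u. \tag{1}$$
After shrinking the domain, both maps are $C^1$. By uniform finiteness, their partial derivatives change sign a bounded number of times along coordinate lines. Integration along these lines gives
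$$\int_V\|\partial_\theta g\|\,d\theta=O(u),\qquad \int_V\|\partial_\theta x\|\,d\theta=O(1).$$
Both integrands have pointwise limits as $u\downarrow0$. By Fatou's lemma, the first limit is zero and the second is finite almost everywhere. Hence, for some $K$, the definable set
$$\{\theta:\ \|\partial_\theta g\|\le\tfrac12\text{ and }\|\partial_\theta x\|\le K\text{ for all }u<1/K\}$$
has positive measure. It therefore contains a ball, with center $\theta_0$ say.

For small $u$, the map $\eta\mapsto\theta_0-g(\eta,u)$ is a contraction of $\mathrm{Cube}(\theta_0,u)$. Its fixed point satisfies $\eta+g(\eta,u)=\theta_0$ and $\|\eta-\theta_0\|\le2\|g(\theta_0,u)\|$. Thus $x(\eta,u)\in\Sigma_{\theta_0}$, and
$$\operatorname{dist}(x(\theta_0,u),\Sigma_{\theta_0})\le2K\|g(\theta_0,u)\|.$$
This contradicts (1) when $u<1/(2K)$. ∎

**Proposition 2.** *In a definable family of null subsets of $S$, the $\varepsilon$-neighborhood of each member has volume $O(\varepsilon)$, uniformly over members and over $\varepsilon\le1$.*

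*Proof.* Thicken the set by $\varepsilon$ in one coordinate direction at a time. All intermediate sets belong to definable families, so each meets every coordinate line in at most $K$ components, for some fixed $K$. One thickening adds length at most $2K\varepsilon$ per line, and hence volume at most $2K\varepsilon\,3^{d-1}$. ∎

Decompose $\Sigma$ into $C^2$ cells. Let $\Sigma'$ be the union of the closures of the cells of dimension below $k+d-1$ and the closures of the sets $\overline A\setminus A$ for the remaining cells $A$. Then $\Sigma'$ is closed and $\dim\Sigma'\le k+d-2$.

Near each point of $\Sigma\setminus\Sigma'$, the set $\Sigma$ is a $C^2$ hypersurface, and $\mathbf 1_T$ is constant on each side of it. Call the point a *wall point* if the two constants differ. Write a normal at a wall point as $(\nu_\theta,\nu_x)$.

**Lemma 3.** *For generic $\theta$ there are wall points $(\theta,x^1),\dots,(\theta,x^k)$ whose vectors $\nu_\theta$ are linearly independent. At each of them, $\nu_x\ne0$ and $x^i$ is interior to $S$.*

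*Proof.* The set of $\theta$ at which the vectors $\nu_\theta$ fail to span $\mathbb R^k$ is definable. Suppose it has interior. Definable choice then gives, on an open ball $V$, a nowhere zero $C^1$ vector field $\xi(\theta)$ orthogonal to all these vectors. Let $\phi_s$ be its flow. Choose a smaller ball $V'$ and $s_0>0$ such that trajectories from $V'$ stay in $V$ up to time $s_0$, and $\phi_{s_0}$ has no fixed point in $V'$.

In $\Omega=(V\times\mathbb R^d)\setminus\Sigma'$, the wall points form a relatively closed hypersurface tangent to $(\xi,0)$. By uniqueness for differential equations, a trajectory $(\phi_s(\theta),x)$ that stays in $\Omega$ and starts off the wall never meets it. On the rest of $\Omega$ there is a locally constant function that equals $\mathbf 1_T$ outside $\Sigma$.

The starting points of trajectories that meet $\Sigma'$ lie in a $C^1$ image of a subset of $\Sigma'\times[0,s_0]$. This product has dimension below $k+d$, so those starting points form a null set. Consequently
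$$\mathbf 1_T(\phi_{s_0}(\theta),x)=\mathbf 1_T(\theta,x)$$
for almost every $(\theta,x)\in V'\times\mathbb R^d$. By Fubini's theorem, this contradicts nonredundancy. The first claim follows.

Now take a wall point $(\theta,x)$ with $\nu_\theta\neq0$ and $\theta$ generic. Lemma 1 gives points $(\theta+s\nu_\theta,x_s)\in\Sigma$ with $x_s-x=O(s)$. Therefore $s\,\nu_\theta\cdot\nu_\theta+\nu_x\cdot(x_s-x)=O(s^2)$, which forces $\nu_x\ne0$. If $x$ lay on a face of $S$, one coordinate of $x$ would have an extremum on the hypersurface there. That would force $\nu_\theta=0$. ∎

**Lemma 4.** *For generic $\theta_0$ there is a diffeomorphism $t\mapsto\theta(t)$, from a neighborhood of $U$ onto an open subset of $\Theta$, such that $\theta(0)=\theta_0$ and $G_t=F_{\theta(t)}$ is a chart.*

*Proof.* Take the wall points of Lemma 3. Near the $i$-th one, permute and reflect coordinates so that $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, the wall is a $C^2$ graph $z=h_i(\theta,y)$, and the free side lies below it. Write $x^i=(y^i,z^i)$.

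The map $\Phi(\theta)=(h_i(\theta,y^i)-z^i)_{i\le k}$ vanishes at $\theta_0$ and has invertible derivative there. Put $\theta(t)=\Phi^{-1}(\lambda t)$ for a sufficiently small $\lambda>0$, and let $B=\mathrm{Cube}(c,\varepsilon)\subset U$.

If $x\in B^+\setminus B^-$, then connectedness of $B$ gives $t\in B$ with $x\in\Sigma_{\theta(t)}$. By Lemma 1, $x$ lies within $O(\varepsilon)$ of the null set $\Sigma_{\theta(c)}$. Proposition 2 gives (C1).

For (C2), put $H(t,y)=h_i(\theta(t),y)$. Since $H(t,y^i)=z^i+\lambda t_i$ and $H$ is $C^2$, there is $K$ such that
$$|H(t,y)-H(c,y)-\lambda(t_i-c_i)|\le K\|t-c\|\,\|y-y^i\|$$
for $t,c\in U$ and $y$ near $y^i$. Fix a small $\alpha\le\lambda/(4K)$ and consider the points satisfying
$$\|y-y^i\|\le\frac\alpha L,\qquad |z-H(c,y)-\lambda(u-c_i)|\le\frac{\lambda\varepsilon}{4L}.$$
For small $\lambda$ and $\alpha$ they lie in $S$, in the region where the graph describes the wall. For each such point and every $t\in B$,
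$$|H(t,y)-z-\lambda(t_i-u)|\le\frac{\lambda\varepsilon}{2L}.$$
Hence these points belong to $D(B,i,u,L)$. Their volume is $(2\alpha/L)^{d-1}\lambda\varepsilon/(2L)$. ∎

**Corollary 5.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be families with $k_1,k_2,\dots$ parameters. There is a countable atlas with the following property. If $|F|>0$ and $\mathcal F_l$ is the first family containing $F$ up to a null set, then some chart fits $F$, and every chart that fits $F$ has dimension at most $k_l$.*

*Proof.* Equality up to null sets is a definable relation. Delete from $\mathcal F_l$ its null members and those equivalent to members of earlier families. Keep one parameter from each remaining equivalence class, by definable choice.

Split the remaining parameters into cells. Each cell gives either a single set or a nonredundant family with $e\le k_l$ parameters. In the second case, Lemma 4 and the Lindelöf property give countably many charts that fit all generic members. The other parameters form a definable set of dimension below $e$, which we treat by induction on dimension.

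Every set in these charts belongs to $\mathcal F_l$ and is equivalent to no member of an earlier family. The atlas is the union of these collections over $l$. ∎

We turn to the algorithm. Let $G$ be the first chart that fits $F$, let $k$ be its dimension, and choose $t^*\in U_0$ with $|F\triangle G_{t^*}|=0$. Almost surely no candidate or audit lies in this null set, so we may assume $F=G_{t^*}$.

**Lemma 6.** *There is a deterministic $N=N(F)$ such that, almost surely, Algorithm 2 adopts $G$ by step $N+1$ and never leaves it.*

*Proof.* No audit contradicts $G_{t^*}$. Consider an earlier chart $G'$. By (C1), the positive function $t\mapsto|F\triangle G'_t|$ is continuous on $U_0$, so it has a minimum $\eta>0$.

Partition $U_0$ into finitely many cubes $B$ with $|B^+\setminus B^-|<\eta$ in the chart $G'$. For each $B$, the definable set $(F\setminus B^+)\cup(B^-\setminus F)$ has positive volume, and so contains a dyadic cube. The audit in that cube contradicts every $t\in B$. There are finitely many earlier charts, so a deterministic number of audits eliminates them all. ∎

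In particular, $N=0$ if the number $a(1)$ of initial audits is large enough for $F$.

**Lemma 7.** *Almost surely, Track$(G)$ outputs exactly the free candidates of its stream, in order, and makes at most $kr+O(1)$ rejections in its first $r$ phases.*

*Proof.* Suppose $t^*\in B_{r-1}$, and let line 6 stop at $j$. The definition of the test sets gives
$$u_{j-1}-\varepsilon_r/2\ \le\ t_i^*\ \le\ u_j+\varepsilon_r/2.$$
When $j=1$ or $j=2L_r$, the untested inequality follows from $t^*\in B_{r-1}$. By lines 7–8, $t^*\in B_r$. Induction gives $F\subset B_r^+$ for all $r$, so line 10 omits no free candidate.

Line 6 causes at most $k$ rejections per phase. A rejection at line 10 in phase $r$ lies in $B^+\setminus B^-$ for the deterministic cube $B=\mathrm{Cube}(t^*,2\varepsilon_r)$. By (C1), the expected number of these rejections over all phases is at most
$$\sum_r2C\varepsilon_rm_r\le2C\sum_rr^{-2}<\infty .\qquad ∎$$

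**Lemma 8.** *Almost surely, for all large $r$, every candidate used at line 6 in phases $1,\dots,r-d-6$ has index at most $m_{r-1}$.*

*Proof.* At most $k\prod_{l\le s}(2L_l)^k\le ke^{2kv_s}$ test sets can occur in phase $s$. By (C2), each has volume at least $\varepsilon_s/(CL_s^d)$. Put $M_s=\lceil v_s^2L_s^d/\varepsilon_s\rceil$. The probability that one of these sets contains none of the first $M_s$ candidates is at most $k\exp(2kv_s-v_s^2/C)$, which is summable. Since $M_s$ increases to infinity, almost surely all indices used through phase $s$ are at most $M_s$, once $s$ is large.

Let $s=r-d-6$. We have $\ln L_s\sim\psi(v_{s-1})$ and $v_s/v_{s-1}\to1+\beta$. Also $\psi(v)\ge\ln v$ for large $v$, and $v_s\ge s$. Hence both $\ln v_s$ and $\ln r$ are at most $(1+o(1))\ln L_s$. It follows that
$$\ln M_s\le v_s+(d+2+o(1))\ln L_s ,$$
whereas
$$\ln m_{r-1}\ge v_s+(d+5)\ln L_s-2\ln r-1\ge v_s+(d+3-o(1))\ln L_s .\qquad ∎$$

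**Lemma 9.** *For Algorithm 2, the samples $Y_{N+1},Y_{N+2},\dots$ are i.i.d. uniform on $F$. Almost surely,*
$$R(n)\le((1+\beta)k+o(1))\,I(\ln n),\qquad W(n)=o\big(e^{\psi(\ln n)}\big). \tag{2}$$
*If $\psi(v)=\ln(e+v)$, then almost surely $W(n)\le(k+o(1))\ln n/\ln\ln n$.*

*Proof.* Let $\tau\le N$ be the number of samples returned before $G$ is adopted. It depends only on the audits and on the streams of earlier charts. The free candidates $Z_1,Z_2,\dots$ of the stream of $G$ are i.i.d. uniform on $F$ and independent of $\tau$. Lemma 7 gives $Y_{N+i}=Z_{N-\tau+i}$, which proves the first claim.

Suppose $Y_n=X_m$ is returned in phase $r$, and write $v=v_{r-1}$. The strong law gives $n\sim pm$. Since $m>m_{r-1}$, for large $n$ we have
$$\ln n\ge v-3\ln v. \tag{3}$$
Earlier charts account for $O(1)$ checks, and audits for $o(I(\ln n))$.

Since $\psi(v)/v$ is nonincreasing,
$$I(v_s)-I(v_{s-1})\ge\frac{\ln L_s}{\psi(v_s)}\ge\frac{\ln L_s}{\psi(v_{s-1})}\cdot\frac{v_{s-1}}{v_s}\longrightarrow\frac1{1+\beta}.$$
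Thus $r\le(1+\beta+o(1))I(v)$. By (3) and the lower bound on $\psi$, we have $I(v)\le I(\ln n)+O(1)$. Lemma 7 now gives the bound on $R(n)$.

Every free candidate of index at most $m$ has been returned. By Lemma 8, the checked free candidates still waiting come from the last $d+6$ phases. Therefore
$$Q(n)-n\le R(n)+2k(d+6)L_r+O(1). \tag{4}$$
Concavity, (3) and $\psi(v)=O(v)$ give
$$\psi(\ln n)\ge\psi(v)\Big(1-\frac{3\ln v}v\Big)=\psi(v)-o\big(\sqrt{\psi(v)}\big),$$
so $L_r=o(e^{\psi(\ln n)})$. Also $R(n)=O(\ln n/\ln\ln n)=o(e^{\psi(\ln n)})$. Taking running maxima in (4) proves (2).

For $\psi(v)=\ln(e+v)$ we have $\beta=0$, $I(v)\sim v/\ln v$ and $L_r=o(v/\ln v)$. The last claim then follows from (3) and (4). ∎

For the lower bounds, fix a chart of dimension $k\ge1$ and *any* sampler that is eventually exact on $G_t$ for almost every $t\in U_0$. The argument has two steps. First, the output reveals $t$ to precision about $1/n$, so the answers must do so too. Second, few checks have an uncertain answer, which limits the information in each rejection.

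For $j\ge2$ put $m=2^{j-1}$, and call $Y_{m+1},\dots,Y_{2m}$ *block $j$*. Partition $U_0$ into $m^k$ cubes of radius $1/m$, and set $\eta_j=(k+1)(\ln m)/m$. A parameter $t$ is *plausible* for the block if

- the block lies in $G_t$, and
- for each partition cube $B$ with $|G_t\setminus B^+|\ge\eta_j$, the block has a point outside $B^+$.

**Lemma 10.** *There are constants $K_1,K_2\ge1$ with the following properties.*

*(a) Two parameters plausible for the same block $j$ are within $\delta_j=K_1j2^{-j}$ of each other.*

*(b) Let $A_j(t)$ be the union of the sets $G_t\triangle G_{t'}$ over $t'\in U_0$ with $\|t'-t\|\le\delta_j$. For almost every $t$, the run on $G_t$ almost surely satisfies, for all large $j$:*
$$t\text{ is plausible for block }j,\qquad \#\{i\le2^{j+1}:Y_i\in A_j(t)\}\le K_2j. \tag{5}$$

*Proof.* (a) Let $t\neq t'$ be plausible. After exchanging them if necessary, $t_i-t'_i=\|t-t'\|=2\varepsilon$ for some $i$. Apply (C2) to the cube of radius $\varepsilon$ about their midpoint, with $u=(t_i+t_i')/2$ and $L=2$. The test set lies in $G_t\setminus G_{t'}$, so $|G_t\setminus G_{t'}|\ge\varepsilon/(2^dC)$.

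Now let $B$ be a partition cube containing $t'$. The block lies in $B^+$, so $|G_t\setminus B^+|<\eta_j$. By (C1), $|G_t\setminus G_{t'}|\le\eta_j+C/m$. The two bounds give (a).

(b) Suppose first that the samples are i.i.d. uniform on $G_t$. Their density there is at least one, so plausibility fails with probability at most $m^ke^{-m\eta_j}=1/m$.

By (C1), $|A_j(t)|=O(\delta_j)$, and $|G_t|$ is bounded below on $U_0$ by continuity. The count in (5) is therefore binomial with mean $O(j)$, uniformly in $t$. By Chernoff's bound, it exceeds a sufficiently large multiple of $j$ with probability at most $2^{-j}$.

Borel–Cantelli gives (5). Changing finitely many samples affects only finitely many blocks, and changes the count by a bounded amount. Increasing $K_2$ by one thus covers eventually exact samplers. ∎

Call the checks between samples $2^j$ and $2^{j+1}$ *epoch $j$*, and let $\rho_j$ be the number of rejections in it.

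**Lemma 11.** *Let $w_{j,J}\ge0$ be deterministic, and put $b_{j,J}=\lceil w_{j,J}+K_2j\rceil+2$. For almost every $t$, almost surely, the following holds for each $\kappa<k$ and all large $J$. If $W(2^{j+1})\le w_{j,J}$ for $1\le j<J$, then*
$$\sum_{j=1}^{J-1}\rho_j\ln(b_{j,J}\ln b_{j,J})\ \ge\ \kappa J\ln2. \tag{6}$$

*Proof.* Fix the random seed, a rational $\kappa<k$, and integers $j_0\ge2$ and $q$. Write $b_j=b_{j,J}$. For $J>j_0$, let $E_J$ be the set of $t\in U_0$ whose run

- satisfies (5) for all $j\ge j_0$ and has $Q(2^{j_0})\le q$, and
- satisfies the stated bounds on $W$ but violates (6).

The *transcript* of $t$ is the sequence of answers received before sample $2^J$. The transcripts of members of $E_J$ are the leaves of a finite binary tree. If two members have the same answers up to sample $2^j$, where $j\ge j_0$, they have the same block $j$. By Lemma 10(a) they are within $\delta_j$. In particular, each leaf corresponds to a set of parameters of measure at most $\delta_J^k$.

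Call a node *branching* if both answers occur there in this tree. On the path of $t$, a branching check in epoch $j\ge j_0$ distinguishes $t$ from a parameter within $\delta_j$. It therefore lies in $A_j(t)$. By (5), at most $K_2j$ such checks belong to the first $2^{j+1}$ samples. At most $w_{j,J}$ others can have been made. So the path has at most $b_j$ branching nodes in epoch $j$.

Encode a leaf by its answers up to sample $2^{j_0}$, together with sets $P_j\subset\{1,\dots,b_j\}$ for $j_0\le j<J$. The set $P_j$ records which branching checks of epoch $j$ were rejections. Walking down the tree recovers the leaf from this code. There are at most $2^q$ initial parts.

Put $z_j=1/(b_j\ln b_j)$, and give a code the weight $\prod_jz_j^{|P_j|}$. Since $|P_j|\le\rho_j$ and (6) fails, every leaf has weight at least $2^{-\kappa J}$. The total weight of all codes is at most
$$2^q\prod_j(1+z_j)^{b_j}\le2^q\exp\Big(\sum_{j=1}^{J-1}\frac1{\ln(j+2)}\Big)=2^{o(J)} .$$
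Hence there are at most $2^{\kappa J+o(J)}$ leaves, and
$$|E_J|\le2^{\kappa J+o(J)}\delta_J^k=2^{(\kappa-k+o(1))J}.$$
This is summable, so almost every $t$ lies in only finitely many $E_J$. Take the countable union over $j_0,q,\kappa$, and apply Fubini's theorem and Lemma 10(b). ∎

**Corollary 12.** *Fix a budget $\psi$. For almost every $t$, almost surely,*
$$W(n)\ge(k-o(1))\frac{\ln n}{\ln\ln n}, \tag{7}$$
*and*
$$W(n)=O\big(e^{\psi(\ln n)}\big)\quad\Longrightarrow\quad R(n)\ge(k-o(1))\,I(\ln n). \tag{8}$$

*Proof.* Apply Lemma 11 with $w_{j,J}=J$. For large $J$, either $W(2^J)>J$, or (6) gives $(1+o(1))R(2^J)\ln J\ge\kappa J\ln2$. Since $W\ge R$ and $W$ is nondecreasing, (7) follows.

For (8), put $\psi_j=\psi((j+1)\ln2)$, and apply Lemma 11 with $w_{j,J}=Ae^{\psi_j}$ for every positive integer $A$. Under the hypothesis of (8), one of these choices bounds $W(2^{j+1})$ for all $j$. Since $j=O(e^{\psi_j})$, the logarithm in (6) is $(1+o(1))\psi_j$ as $j\to\infty$. So for each $0<\kappa<k$ there is a finite $c\ge0$ such that
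$$\sum_{j=1}^{J-1}(\rho_j\psi_j-\kappa\ln2)\ge-c\qquad\text{for all }J.$$
The weights $1/\psi_j\le1$ are positive and nonincreasing. Summation by parts therefore gives
$$R(2^J)\ge\kappa\sum_{j=1}^{J-1}\frac{\ln2}{\psi_j}-c\ \ge\ \kappa\, I((J+1)\ln2)-O(1).$$
Monotonicity of $R$ gives (8). ∎

Before combining the bounds, we show why they need an initial period, and why they need more than the null boundary assumed in [2].

**Proposition 13.** *(a) Suppose a sampler is i.i.d. uniform from its first sample on every semialgebraic free space. Then $\mathbb E R(n)\ge n(1-p)/p$ on each of them, which is the cost of rejection sampling.*

*(b) Suppose a sampler has $R(n)/n\to0$ in probability on every finite union of boxes of positive volume. Then it fails to be eventually exact on some free space with null boundary.*

*Proof.* (a) Partition $S\setminus F$ into finitely many semialgebraic pieces $O$ of volume at most $\delta$. With a common seed, the runs on $F$ and $F\cup O$ coincide until the first check in $O$. The second run returns a point of $O$ among its first $n$ samples with probability $1-(1+|O|/p)^{-n}$. With at least this probability, the first run has a rejection in $O$ before sample $n$. Sum over the pieces and let $\delta\to0$.

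(b) Take a box $F_0$ and disjoint cubes $\Gamma_1,\Gamma_2,\dots\subset S\setminus F_0$ converging to a point. We choose cubes $O_i\subset\Gamma_i$ inductively and put $F_i=F_{i-1}\cup O_i$.

Divide $\Gamma_i$ into $M$ congruent open subcubes, and let $n_i=2\lceil iM/|\Gamma_i|\rceil$. Consider the probability that the run on $F_{i-1}$ checks a given subcube before sample $n_i$. Its average over the subcubes is at most $\mathbb E\min(1,R(n_i)/M)$, which tends to zero as $M\to\infty$. Choose $M$ and a subcube $O_i$ for which this probability is at most $2^{-i}$, with the $n_i$ increasing.

The set $F=\bigcup_iF_i$ has null boundary. Use a common seed for all runs. By Borel–Cantelli, for all large $l$ the run on $F_{l-1}$ avoids $O_l$ up to sample $n_l$. Consequently, for large $i$, the runs on $F_{i-1},F_i,\dots$ coincide up to sample $n_i$ and avoid every $O_l$ with $l\ge i$. So does the run on $F$, and none of its first $n_i$ samples lies in $O_i$.

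An i.i.d. uniform sequence on $F$ misses $O_i$ at all indices in $(n_i/2,n_i]$ with probability at most $e^{-i}$. Under any coupling, the two sequences therefore almost surely differ infinitely often. ∎

**Theorem 14.** *Fix an o-minimal expansion of the real field and a budget $\psi$.*

*(a) For every countable list of families there is one sampler with the following property. Let $F$ have positive volume and belong, up to a null set, to a listed family. Let $k$ be the number of parameters of the first such family. Then the output is i.i.d. uniform on $F$ after a deterministic number $N(F)$ of samples, and almost surely*
$$W(n)=o\big(e^{\psi(\ln n)}\big),\qquad R(n)\le((1+\beta)k+o(1))\int_0^{\ln n}\frac{dv}{\psi(v)} .$$
*For $\psi(v)=\ln(e+v)$, almost surely $W(n)\le(k+o(1))\ln n/\ln\ln n$.*

*(b) Let a sampler be eventually exact on almost every member of a nonredundant family with $k\ge1$ parameters. Then for almost every parameter, almost surely, $W(n)\ge(k-o(1))\ln n/\ln\ln n$, and*
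$$W(n)=O\big(e^{\psi(\ln n)}\big)\quad\Longrightarrow\quad R(n)\ge(k-o(1))\int_0^{\ln n}\frac{dv}{\psi(v)} .$$

*Proof.* Part (a) follows from Corollary 5 and Lemma 9. For (b), Lemma 4 covers $\Theta$, apart from a null set, by countably many diffeomorphic images of $U_0$, each carrying a chart. Apply Corollary 12 to each. ∎

The rows of Table I correspond to $\psi(v)=b\ln(e+v)$, $1+v^\gamma$ and $1+\beta v$. To cover all semialgebraic free spaces at once, list one family for each Boolean formula in polynomial inequalities of given degrees, with the coefficients as parameters.

## IV. Summary

For almost every member of a nonredundant definable $k$-parameter family, the optimal overhead of eventually exact sampling is $(k+o(1))\ln n/\ln\ln n$ collision checks. The optimal number of rejections is determined to leading order for every budget with $\beta=0$, and within a factor $1+\beta$ for polynomial budgets. These results are asymptotic for a fixed free space. The initial period can be very long, and we have not bounded the computation needed to build or search the atlas.
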